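# CERTIFYING THE ORACLE RISK UNDER HARD DEPLOYMENT BUDGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rule deployed under a hard budget can be given a finite-sample upper bound on its failure risk. However, this bound does not reveal whether the rule or the budget causes the failures. That requires a two-sided certificate for the *oracle risk*, the smallest risk of any budget-feasible rule. We study how many repeated outcomes per input are needed for a distribution-free certificate of width $\varepsilon$, and prove that the discrete and continuous regimes separate. For shortlists of size $T$ from any number $m\ge 2T$ of labels, the answer is $\Theta(\sqrt T/\varepsilon)$, the square root of the plug-in requirement. We also determine the minimax width for $n\ge T$ inputs and $K\le T\log n$ outcomes per input, up to universal constants. For portfolios, essentially no saving is possible. For every $\gamma>0$ and every sufficiently large number $q$ of assets, $\Omega(q/\varepsilon^{2-\gamma})$ outcomes per input are necessary, even with unlimited inputs, while $O(q/\varepsilon^2)$ suffice.

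## 1 Introduction

Deployed decision systems often face a limit that must hold at every input. A reviewer reads at most $T$ candidates, or the loss certificate of a portfolio may not exceed $T$. Budget-First Conformal Robustness Control (BCRC; Anonymous, 2027) handles both cases with one construction. It fixes the budget, learns a feasible rule, and bounds the rule's failure risk on held-out data. Its benchmark is the oracle risk

$$\alpha^\star(T)=\inf_{\text{rules meeting the budget at every input}}\mathbb P\{\text{failure}\}.\tag{1}$$

That work is motivated by the possibility that a desired risk level is below $\alpha^\star(T)$, and hence unattainable. Yet its certificate bounds $\alpha^\star(T)$ only from above. An operator who sees a certified risk of 30% cannot tell whether to train a better rule or request a larger budget. The question is therefore when the oracle risk itself can be certified.

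Since the budget is pointwise, the oracle optimizes separately at each input. Without distributional assumptions, narrow certificates then require repeated outcomes at the same input, such as independent annotations or simulator runs. The plug-in method uses these outcomes to solve the decision problem at every sampled input. A certificate, however, needs only the *average optimal value*, so it might use far fewer.

We show that the available saving depends on the regime. The table gives the number of outcomes per input needed for a small width $\varepsilon$ when inputs are plentiful.

| Deployed output | Plug-in guarantee | This paper |
|---|---|---|
| Shortlist of size $T$ | $O(T/\varepsilon^2)$ | $\Theta(\sqrt T/\varepsilon)$ |
| Portfolio of $q\ge q_0(\gamma)$ assets | $O(q/\varepsilon^2)$ | $\Omega_\gamma(q/\varepsilon^{2-\gamma})$ |

Thus the best possible risk of a shortlist can be certified with too few outcomes to fill a single shortlist. For portfolios, certifying one average is nearly as expensive, per input, as learning the decisions themselves.

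## 2 Related Work

**Budgets and distribution-free certification.** Risk-first methods prescribe a failure level and minimize a loss certificate (Kiyani et al., 2025; Hu et al., 2026). Backward conformal prediction (Gauthier et al., 2025) and BCRC start from a budget. Their finite-sample certificates concern the deployed rule. Barber (2020) and Müller et al. (2025) establish limits on distribution-free inference with one outcome per input. We use their device of spreading the inputs over a large finite set.

**Optimal risk from repeated labels.** Ishida et al. (2023) study the plug-in estimator of the binary Bayes error, and Ushio et al. (2025) bound its bias by $O(K^{-1/2})$ for $K$ labels per input. The binomial-mixture estimators of Tian et al. (2017) and Vinayak et al. (2019) improve this to $1/K$ or $1/\sqrt{K\log n}$, depending on the number $n$ of inputs. A recent preprint (arXiv:2612.48663) treats piecewise polynomial functionals of such one-dimensional mixtures. Our functional instead maximizes over a large family of decisions at each input. We use the known duality between polynomial approximation and moment matching (Cai & Low, 2011; Wu & Yang, 2016; Polyanskiy & Wu, 2019).

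**Approximate degree.** Our upper bound borrows from amplitude estimation (Brassard et al., 2002), robust polynomial composition (Sherstov, 2013), and noisy convex search (Agarwal et al., 2011). The shortlist lower bound is related to the image-size bound of Bun et al. (2018). The portfolio bound uses the hardness-amplification scheme of Bun & Thaler (2017). Sherstov (2022) proved that constant-width DNF formulas can have nearly linear approximate degree. Lemma E.1 derives that fact in a structured form that we can embed in a portfolio problem of fixed dimension.

## 3 Oracle-Risk Certification

### 3.1 Problem Setup

**Budget-feasible decisions.** Let the feature space be infinite, and let $p_x$ be the law of the outcome $Y$ given $X=x$. Each feasible output succeeds on a set of outcomes. Let $\mathcal A$ be the family of these sets. We consider the two models in the BCRC experiments.

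- *Shortlists.* The outcome lies in $\{1,\dots,m\}$, and $\mathcal A=\{A:|A|\le T\}$.
- *Portfolios.* The outcome lies in $\mathbb R^q$. The output is a probability vector $z\in\mathbb R^q$ and a loss certificate $r\le T$, and it fails when $-Y^\top z>r$. The oracle takes $r=T$, so $\mathcal A$ consists of the sets $\{y:-y^\top z\le T\}$.

The infimum in (1) decouples across inputs:

$$\alpha^\star(T)=1-\mathbb E\,v(p_X),\qquad v(p):=\max_{A\in\mathcal A}p(A).\tag{2}$$

**Certificates.** We observe $n$ i.i.d. inputs, each with $K$ conditionally i.i.d. outcomes. A *certificate* is a possibly randomized interval $\widehat I$ that contains $\alpha^\star(T)$ with probability at least $0.9$ under every distribution $P$. The minimax width is

$$W_{n,K}:=\inf_{\widehat I}\ \sup_P\ \mathbb E\,|\widehat I|.$$

A risk level below the left endpoint is certified to be unattainable. Combined with a held-out risk estimate, the interval also bounds the excess risk of a deployed rule.

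Throughout, $c,C$ are positive constants that may change between lines. They are universal unless stated otherwise.

### 3.2 The Plug-In Certificate

**Proposition 3.1** (Standard plug-in bound). *If $\mathcal A$ has VC dimension at most $d$, then $W_{n,K}\le C(\sqrt{d/K}+n^{-1/2})$. One may take $d=T$ for shortlists and $d=q$ for portfolios.*

## 4 Certification of Shortlists

### 4.1 The Square-Root Law

**Theorem 4.1** (Minimax width for shortlists). *Let $m\ge2T$, $n\ge\max\{T,3\}$, and $1\le K\le T\log n$. Then, up to universal constants,*

$$W_{n,K}\asymp\min\left\{1,\ \sqrt{\frac{T}{K\min\{K,\log n\}}}\right\}.\tag{3}$$

*In particular, $W_{n,K}\asymp\min\{1,\sqrt T/K\}$ when also $n\ge e^K$.*

The upper bound is proved in Appendix C and the lower bound in Appendix D.

### 4.2 Construction

Write $N(\tau)=\#\{i:p_i>\tau\}$. Then

$$v(p)=\min_{\tau\ge0}g(\tau),\qquad g(\tau)=T\tau+\sum_i(p_i-\tau)_+ .$$

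The function $g$ is convex, has right derivative $T-N(\tau)$, and attains its minimum in $[0,1/T]$. The minimizer varies with the input, and $K$ outcomes may be too few to locate it.

We describe an idealized search that flips coins whose biases are polynomials in $p$. The search is never run on the data. Its *expected output* is a polynomial in $p$, and we estimate that polynomial without bias.

Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define the smoothed count

$$N_{a,w}=\sum_i\theta\big((p_i-a)/w\big)^2,\qquad\text{so that}\quad N(a+w)\le N_{a,w}\le N(a).\tag{4}$$

Divide an interval into five cells of width $w$, with endpoints $x_0<\dots<x_5$. Its left and right *gaps* are

$$G_L=w\big(\sqrt{N_{x_1,w}}-\sqrt T\big),\qquad G_R=w\big(\sqrt T-\sqrt{N_{x_3,w}}\big).$$

If a gap is positive, the outer cell on that side can be deleted without raising the minimum of $g$. Lemma C.2 supplies a coin of any *strength* $\kappa$ that compares a gap with a threshold at resolution about $1/\kappa$.

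**Algorithm 1: Idealized Threshold Search**

*Input:* $D\ge\sqrt T$ and a large universal constant $C_0$.

Set $\varepsilon=\sqrt T/D$, $\Delta=\varepsilon/T$, $J=\lceil\log_2(1/\varepsilon)\rceil$, $\eta_j=2^j/D$, and $\kappa_j=2^{-j/2}D$. Starting from $[0,1/T]$, repeat the following round.

1. If $w<\Delta$, return $\hat\tau=x_5$.
2. For $j=J,\dots,0$, test $G_L>2\eta_j$ and $G_R>2\eta_j$ with strength $\kappa_j$. If both answers are negative, the round *passes* level $j$.
3. At the first positive answer, delete the outer cell on that side and begin a new round.

Stop if a round passes level $0$, or if the next test would raise the total strength above $C_0D$. Then return the midpoint of an interval whose round passed the lowest level, or $0$ if no level was ever passed.

## 5 Certification of Continuous Robust Decisions

**Theorem 5.1** (The plug-in certificate is nearly optimal for portfolios). *For every $\gamma>0$ there are $q_0$ and $c_\gamma>0$ such that, for all $q\ge q_0$, all budgets $T\in\mathbb R$, and all $n,K\ge1$,*

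$$c_\gamma\min\{1,q/K\}^{1/2+\gamma}\ \le\ W_{n,K}\ \le\ C\big(\sqrt{q/K}+n^{-1/2}\big).\tag{5}$$

Both savings in Theorem 4.1 disappear. The dependence on the dimension is linear, and the exponent of $1/\varepsilon$ approaches two. Appendix E constructs two populations in which $K$ repeated outcomes have exactly the same law, but whose oracle risks differ by the order of the lower bound.

BCRC also allows an outcome to specify a *set* of acceptable candidates. This model falls on the hard side of the separation.

**Corollary 5.2** (Several acceptable candidates). *Suppose the outcome is an arbitrary subset of $m$ candidates, and a shortlist succeeds if it meets that subset. For every $\gamma>0$ and $K\ge1$ there is $m\le(2K)^{C_\gamma}$ such that, already for $T=1$, $W_{n,K}\ge c_\gamma K^{-1/2-\gamma}$ for all $n$.*

## 6 Conclusion

Shortlists and portfolios admit the same budget-first construction and the same upper certificate for a deployed rule. They differ when one asks whether any feasible rule could do better. For single-label shortlists, the required replication is the square root of the plug-in requirement. For portfolios with sufficiently many assets, the plug-in requirement is essentially necessary.

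## AI Use Statement

This paper was produced by an AI system. Its proofs have not been formally verified.

## A Limitations

Repeated outcomes must be conditionally independent. Theorem 4.1 does not give the sharp rate for $K>T\log n$, and (3) shows that the full square-root saving requires exponentially many inputs. We make no claim about running time. The threshold $q_0$ in Theorem 5.1 is large, and the exact exponent for a given small number of assets remains open.

## B Proofs for the General Reductions

*Proof of Proposition 3.1.* If $\hat p$ is the empirical law of $K$ draws from $p$, then $\mathbb E\sup_{A\in\mathcal A}|\hat p(A)-p(A)|\le C\sqrt{d/K}$ (Devroye & Lugosi, 2001). This bounds the bias of $v(\hat p)$. Average over the inputs and apply Hoeffding's inequality. ∎

For priors $\Pi_0,\Pi_1$ on outcome laws, write

$$\mathrm{gap}=\int v\,d(\Pi_1-\Pi_0),\qquad \mathrm{TV}=d_{\rm TV}\Big(\int p^{\otimes K}d\Pi_0,\int p^{\otimes K}d\Pi_1\Big).$$

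**Lemma B.1** (Two priors). *If $\mathrm{TV}\le1/(10n)$, then $W_{n,K}\ge\mathrm{gap}/2$.*

*Proof.* Let $X$ be uniform on $M$ points, and draw the laws $p_x$ independently from $\Pi_b$. As $M\to\infty$, the oracle risk converges in probability to $1-\int v\,d\Pi_b$, and the sampled inputs are distinct with probability tending to one. The two data laws are thus within total variation $0.1+o(1)$. Under either law, a certificate comes within $o(1)$ of both limits with probability at least $0.7-o(1)$. ∎

**Lemma B.2** (Bounded statistics). *Let the outcome space be finite, and let $\Psi$ denote a function of $K$ outcomes.*

*(a) If $|\Psi|\le\Lambda$ and $\sup_p|\mathbb E_p\Psi-v(p)|\le h$, then $W_{n,K}\le2h+C\Lambda/\sqrt n$.*

*(b) If $\sup_p|a+\mathbb E_p\Psi-v(p)|\ge h\ge 0$ for all $a\in\mathbb R$ and all $|\Psi|\le5n$, then $W_{n,K}\ge h$.*

*Proof.* Part (a) is Hoeffding's inequality. In (b), the oscillation of $v(p)-\mathbb E_p\Psi$ is always at least $2h$, so

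$$\min_{|\Psi|\le5n}\ \max_{\Pi_0,\Pi_1}\int\big(v(p)-\mathbb E_p\Psi\big)\,d(\Pi_1-\Pi_0)\ge2h.$$

The minimax theorem gives priors with $\mathrm{gap}-10n\,\mathrm{TV}\ge2h$. Since $\mathrm{gap}\le1$, Lemma B.1 applies. ∎

## C Proof of the Shortlist Upper Bound

### C.1 Cost of an unbiased estimate

Fix $\rho\in[1,\sqrt T]$. A function of $p$ has *cost* $\kappa$ if it equals $\mathbb E_p\Psi$, where $\Psi$ uses at most $\rho\kappa$ draws and $|\Psi|\le e^{\kappa/\rho}$. Constants in $[-1,1]$ have cost zero. Costs add under products, by using fresh draws. A linear combination or integral of functions of cost $\kappa$, with total absolute coefficient at most $A\ge1$, has cost $\kappa+\rho\log A$.

We use two classical facts (DeVore & Lorentz, 1993).

- *Jackson's theorem.* If $u\mapsto f(\sin^2u)$ has $s$-th derivative bounded by $A$, then for $k\ge1$ some polynomial of degree at most $k$ approximates $f$ on $[0,1]$ within $C_sAk^{-s}$.
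- *Bernstein's growth bound.* If $P$ has degree at most $b$ and $|P|\le1$ on $[0,1]$, then $|P(z)|\le\exp\{b\operatorname{arccosh}(|z|+|1-z|)\}$ for $z\in\mathbb C$.

**Lemma C.1.** *If $P$ has degree at most $b$, $b\ge\rho$, and $|P|\le1$ on $[0,1]$, then $\sum_ip_iP(p_i)$ has cost $Cb$.*

*Proof.* Draw a label $Y$. Let $Z_1,\dots,Z_M$ indicate which of $M=\lceil\rho b\rceil$ further draws equal $Y$. The U-statistic for $P(p_Y)$ can be written, for every $x$, as

$$\widehat P=\sum_{j\le b}\frac{P^{(j)}(x)}{j!}\,\frac{e_j(Z_1-x,\dots,Z_M-x)}{\binom Mj},$$

where $e_j$ is the elementary symmetric polynomial. Take $x$ to be the sample mean and put $\sigma^2=x(1-x)$. If $\sigma=0$, then $|\widehat P|\le1$. Assume $\sigma>0$.

For complex $t$, we have $|\prod_k(1+t(Z_k-x))|\le e^{M\sigma^2|t|^2/2}$. Cauchy's estimate and $\binom Mj\ge(M/j)^j$ give $|e_j|/\binom Mj\le(ej\sigma^2/M)^{j/2}$.

The inequality $|z|\le(|z|^2+x^2)/(2x)$, together with its analogue for $1-z$, gives $|z|+|1-z|\le1+|z-x|^2/(2\sigma^2)$. Hence $|P(z)|\le e^{b|z-x|/\sigma}$, and $|P^{(j)}(x)|/j!\le(eb/(j\sigma))^j$.

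With $A=e^3b^2/M$, Cauchy–Schwarz now yields

$$|\widehat P|\le\sum_jA^{j/2}/\sqrt{j!}\le\sqrt2\,e^{A}\le e^{Cb/\rho}.\qquad∎$$

### C.2 Polynomial coins

**Lemma C.2** (Count test). *Let $0<w\le a\le1/T$, $t\in\mathbb R$, and $\kappa>0$. There is a function $Q(p)\in[0,1]$ such that $Q$ and $1-Q$ have cost $C\kappa$, and*

$$\Big|Q(p)-\mathbf 1\{w\sqrt{N_{a,w}}>t\}\Big|\le C\Big(\kappa\,\big|w\sqrt{N_{a,w}}-t\big|\Big)^{-7}.\tag{6}$$

*Proof.* Let $\varphi(s)=\sqrt{a/s}\,\theta((s-a)/w)$, with $\varphi(0)=0$, and let $\psi=(\sqrt{p_i}\,\varphi(p_i))_i$. Put $b=\sqrt a/w\ge\sqrt T\ge\rho$, $d=\kappa/b$, and $t'=bt$. Then

$$\|\psi\|=bw\sqrt{N_{a,w}}\le1,\qquad \kappa\big|w\sqrt{N_{a,w}}-t\big|=d\,\big|\|\psi\|-t'\big|.$$

If $t'\notin[0,1]$ or $d\le2$, a constant $Q$ suffices. Assume otherwise.

*Step 1: expand $\varphi$.* In the variable $x=\sqrt s\ge\sqrt a$, the $k$-th derivative of $\sqrt a/x$ is $O_k(a^{-k/2})=O_k(b^k)$. Where $\theta((x^2-a)/w)$ is nonconstant, its argument has first derivative $O(b)$ and second derivative $O(b^2)$. Thus $\varphi(\sin^2u)$ has twentieth derivative $O(b^{20})$.

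Choose $M$ with $\sqrt d\le2^M<2\sqrt d$. Differences of successive Jackson approximants give polynomials $\varphi_0,\dots,\varphi_M$ with

$$\deg\varphi_j\le2^jb,\qquad\|\varphi_j\|_\infty\le s_j:=C2^{-20j},\qquad\Big\|\varphi-\sum_j\varphi_j\Big\|_\infty\le Cd^{-10}.$$

Set $\psi_j=(\sqrt{p_i}\,\varphi_j(p_i))_i$, so that $\|\psi_j\|\le s_j$. By Lemma C.1, $\langle\psi_j,\psi_k\rangle/(s_js_k)$ has cost $C(2^j+2^k)b$.

*Step 2: approximate a cosine.* For $|\omega|\le d$, let $F(\zeta)=\cos(\omega\|\sum_j\zeta_j\psi_j\|)$. Adjoin a unit vector $e_0$ orthogonal to all $\psi_j$, and put $H_j=e_0\psi_j^\top+\psi_je_0^\top$. Then $F(\zeta)=\langle e_0,\exp(i\omega\sum_j\zeta_jH_j)e_0\rangle$.

By Duhamel's formula, a derivative of order $k$ is a sum of $k!$ integrals over a simplex of volume $1/k!$. Each integrand is a product of unitaries and $k$ factors $i\omega H_j$. Therefore, for real $\zeta$ and every multi-index $\beta$,

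$$|\partial^\beta F(\zeta)|\le\prod_j(ds_j)^{\beta_j}.$$

Let $k_j=\lceil2eds_j+10\log_2d\rceil$. Keep the Taylor terms of $F$ at zero with degree below $k_j$ in each $\zeta_j$, and evaluate them at $\mathbf 1$. The integral remainder formula, applied in each variable, bounds the difference from $F(\mathbf 1)$ by

$$\prod_j\Big(1+\frac{(ds_j)^{k_j}}{k_j!}\Big)-1\le(1+d^{-10})^{M+1}-1.$$

The truncation is therefore within $Cd^{-9}$ of $\cos(\omega\|\psi\|)$.

Expanding the cosine series writes the truncation as a combination of products of normalized inner products. Each product has cost $Cb\sum_j2^jk_j\le Cbd$. The total absolute coefficient is at most $\cosh(d\sum_js_j)\le e^{Cd}$. Since $\rho\le b$, the truncation has cost $Cbd=C\kappa$.

*Step 3: form the test.* Let $\xi$ have density proportional to $(\sin(u/10)/u)^{10}$. It has a finite seventh moment, and its characteristic function $\chi$ is supported on $[-1,1]$. Define

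$$H(x)=\mathbb P\{|x+\xi/d|\le t'\}=\frac1\pi\int_{-d}^d\frac{\sin\omega t'}{\omega}\,\chi(\omega/d)\cos(\omega x)\,d\omega.$$

For $x\ge0$, Markov's inequality gives $|H(x)-\mathbf 1\{x\le t'\}|\le C(d|x-t'|)^{-7}$. The integral has total absolute coefficient at most $d$. Step 2 thus gives a function $\widetilde H$ of cost $C\kappa$ within $h=Cd^{-8}$ of $H(\|\psi\|)$. Take $Q=1-(\widetilde H+h)/(1+2h)$. Since $|\|\psi\|-t'|\le1$, the added error is absorbed in (6). ∎

We now use the parameters of Algorithm 1.

**Lemma C.3** (Final evaluation). *For each $\tau\in[0,1/T]$ there is a function $V_\tau$ of cost $CD$ with $v(p)-C\varepsilon\le V_\tau(p)\le g(\tau)+C\varepsilon$.*

*Proof.* Let $h(s)=\int_0^s\theta((u-\tau)/\Delta)\,du$. Since $(s-\tau-\Delta)_+\le h(s)\le(s-\tau)_+$,

$$v(p)-\varepsilon\le T\tau+\sum_ih(p_i)\le g(\tau).$$

We have $h(0)=h'(0)=0$ and $|h''|\le C/\Delta$. Hence $f(s)=h(s)/s\in[0,1]$ satisfies $|f'|\le C/\Delta$ and $|f''(s)|\le C/(\Delta s)$. The second derivative of $f(\sin^2u)$ is thus $O(1/\Delta)$. Jackson's theorem gives a polynomial $P$ of degree at most $D$ within $C/(\Delta D^2)=C\varepsilon$ of $f$. Take $V_\tau=T\tau+\sum_ip_iP(p_i)$ and use Lemma C.1. ∎

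### C.3 Analysis of the search

**Lemma C.4.** *With the coins of Lemma C.2, Algorithm 1 satisfies $\mathbb E\,g(\hat\tau)\le v(p)+C\varepsilon$.*

*Proof.* Call a round *$E$-quiet* if both gaps are at most $E$, and put $\ell(E)=2\sqrt TE+E^2/\Delta$. From (4), $g'=T-N$, and $w\ge\Delta$, we obtain two facts for $E\ge0$.

1. Deleting a cell whose gap is at least $-E$ raises the minimum of $g$ over the interval by at most $\ell(E)$.
2. At the midpoint of an $E$-quiet round, $g$ is within $3\ell(E)$ of its minimum over that interval.

*Counting quiet rounds.* Suppose that every deletion in a sequence of rounds has gap above $\eta$. We claim that, for $E\ge\eta$, at most $C\log(2E/\eta)$ of these rounds are $E$-quiet.

Let the first such round have endpoints $x_0,\dots,x_5$ and cell width $w$. Each deletion multiplies the width by $4/5$. After $C\log(2E/\eta)$ further rounds, the cell width $w'$ is below $w\min\{1/5,\eta/E\}$. The interval then lies in $[x_2,\infty)$ or in $(-\infty,x_3]$.

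In the first case, (4) bounds every later left gap by $w'E/w<\eta$, so only right cells are deleted. The left endpoint $l$ is then fixed, and the right count $\sum_i\theta((p_i-l)/w'-3)^2$ cannot decrease as $w'$ decreases. Each right gap is therefore at most $4/5$ of the preceding one, and at most $C\log(2E/\eta)$ of them lie in $(\eta,E]$. The second case is symmetric. This proves the claim.

*Test errors.* For $0\le k\le J$, let $\mathcal F_k$ be the event that, at every level $j$, all tests with $|G-2\eta_j|\ge\eta_{\max(j,k)}$ are answered correctly. These events increase with $k$. There are at most $C_02^{j/2}$ tests at level $j$, so (6) gives

$$\mathbb P(\mathcal F_k^c)\le C\sum_j2^{j/2}\big(2^{\max(j,k)-j/2}\big)^{-7}\le C2^{-3k}.\tag{7}$$

*Loss on $\mathcal F_k$.* At a level $j\ge k$, a positive answer implies $G>\eta_j$ and a negative answer implies $G<3\eta_j$. Also, both gaps are always at most $T^{-1/2}\le\eta_J$. A round ending at level $j\ge k$ is therefore $6\eta_j$-quiet, and its deletion has gap above $\eta_k$.

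By the claim, at most $C(j-k+1)$ rounds end at level $j$ before some round passes level $k$. Each uses total strength $O(\kappa_j)$. The strength used up to that passage is at most $C\sum_{j\ge k}(j-k+1)\kappa_j\le CD$, where this $C$ does not depend on $C_0$. For large $C_0$, the search therefore either passes level $k$ or stops with $w<\Delta$.

If it stops with $w<\Delta$, then $g'\le T$ shows that its output is within $5\varepsilon$ of the minimum over the current interval. Otherwise, its output is the midpoint of a $3\eta_k$-quiet round.

Deletions at levels $j\ge k$ do not raise the minimum. There are at most $C_02^{k/2}$ deletions at lower levels, each with gap at least $-\eta_k$. Since $\ell(3\eta_k)\le C4^k\varepsilon$, facts 1 and 2 give

$$g(\hat\tau)-v(p)\le C2^{5k/2}\varepsilon\quad\text{on }\mathcal F_k.$$

Outside $\mathcal F_J$, use $g\le2$. Summing against (7) completes the proof. ∎

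### C.4 Completion

Algorithm 1 is a binary decision tree that does not depend on $p$, and its depth is at most $C_02^{J/2}\le C/\varepsilon$. The function $\mathbb E\,V_{\hat\tau}(p)$ is a sum over its leaves. Each term is a product of coin probabilities and one $V_\tau$, and has cost $CD$. Summing over the leaves adds $C\rho/\varepsilon\le CD$. By Lemmas C.3 and C.4, this function of cost $CD$ approximates $v$ within $C\sqrt T/D$.

Let $L=\min\{K,\log n\}$ and $\rho=\sqrt{K/L}$, which lies in $[1,\sqrt T]$ by hypothesis. Take $D=c\sqrt{KL}$, with $c$ small enough that the cost is at most $\sqrt{KL}/4$. If $D<\sqrt T$, the interval $[0,1]$ proves the bound. Otherwise, we have a statistic that uses at most $K$ draws and is bounded by $n^{1/4}$. Lemma B.2(a) gives

$$W_{n,K}\le C\sqrt{T/(KL)}+Cn^{-1/4}.$$

The last term is absorbed because $\sqrt{T/(KL)}\ge1/\log n$. ∎

## D Moment Matching and the Shortlist Lower Bound

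### D.1 Two shared tools

**Lemma D.1** (Matching moments with light tails). *For every integer $r\ge1$ and $\beta\in(0,1]$, there are finitely supported laws $\nu_0,\nu_1$ on $[-1,1]$ with the following properties.*

*(i) Their moments agree up to order $2r$.*

*(ii) $\nu_0\{0\}\ge1-C\beta$ and $\nu_1\{0\}=0$. Every nonzero atom has modulus at least $c\beta/r$.*

*(iii) Under either law, $\mathbb E\xi^2\le C/r^2$ and $\mathbb Ee^{\vartheta r\xi^2}\le e^{C\vartheta/r}$ for $0\le\vartheta\le1$.*

*Proof.* Let $M=8r$, and let $u_k=(2k+1)\pi/(2M+1)$ for $-M\le k\le M$. A trigonometric polynomial $F$ of degree at most $M$ satisfies $F(t)=\sum_kF(u_k)\mathsf D(t-u_k)$. Here $\mathsf D(t)=(2M+1)^{-1}\sum_{|j|\le M}e^{ijt}$, which is real and $M$-Lipschitz. The weight

$$U(u)=\Big(\frac{\sin(ru/2)}{r\sin(u/2)}\Big)^4\cos^{8r}(u/2)$$

has degree at most $6r$. It satisfies $0\le U\le 1$, $U(0)=1$, $U(\pi)=0$, and

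$$U(u_k)\le C(1+|k|)^{-4}e^{-r\sin^2u_k}.\tag{8}$$

Let $f$ be a polynomial of degree at most $2r$. Interpolating $f(\sin u)U(u)$ at $t=\beta/M$ and at $0$ gives

$$U(t)f(\sin t)-f(0)=\sum_kc_kf(\sin u_k),\qquad|c_k|\le\beta U(u_k),$$

where the $c_k$ do not depend on $f$. The measures

$$\delta_0+\sum_k(c_k)_+\delta_{\sin u_k}\quad\text{and}\quad U(t)\delta_{\sin t}+\sum_k(c_k)_-\delta_{\sin u_k}$$

therefore have equal moments up to order $2r$. Their common mass lies in $[1,1+C\beta]$. Normalizing gives (i) and (ii).

By (8) and $|\sin u_k|\le C(1+|k|)/r$, both laws satisfy $\mathbb E[r\xi^2e^{r\xi^2}]\le C/r$. Hence $\mathbb E\xi^2\le C/r^2$ and $\mathbb Ee^{r\xi^2}\le1+C/r$. Jensen's inequality completes (iii). ∎

**Lemma D.2** (Leaving the simplex). *Let $S(p)$ be a positive multiple of $\sum_ip_i$. Suppose $Q$ has degree at most $K$ and $|Q|\le2$ on $\{p\ge0:S\le1\}$. If a random $p\ge0$ has $\mathbb Ee^{3KS}\le e^{K/2}$, then*

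$$\mathbb E\big[(1+|Q|)\mathbf 1\{S>1\}\big]\le3e^{-K/2},\qquad\mathbb E\max\{1,S\}^K\le2.$$

*Proof.* For $S>1$, Bernstein's growth bound along the ray through $p$ gives $|Q|\le2(4S)^K$. Moreover, $(4S)^K\le e^{2KS}\le e^{-K}e^{3KS}$. ∎

### D.2 Proof of the lower bound in Theorem 4.1

If $T=1$, then $K\le\log n$. On two labels, $v=\frac12+|p_1-\frac12|$. Bernstein's theorem states that every polynomial of degree $K$ has uniform error at least $c/K$ for this function (DeVore & Lorentz, 1993). Lemma B.2(b) applies. Now let $T\ge2$.

*Parameters.* Choose a large constant $C_1$, then a much larger $C_2$, and put $r=\min\{K,\lceil C_2\log n\rceil\}$. We may assume

$$C_1T\le Kr,\qquad K\le Tr.\tag{9}$$

The second inequality holds by hypothesis. If the first fails, raise $K$ to the least value at which it holds, which cannot increase $W_{n,K}$. Then $Kr\le4C_1T$, and the second inequality persists because $r=K$ or $r^2\ge4C_1$. It suffices to prove $W_{n,K}\ge c\sqrt{T/(Kr)}$.

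Fix $\beta$ so that $\nu_0\{0\}\ge3/4$. Let $\lambda=1/100$ and $x=\sqrt{K/(rT)}\le1$. For independent $\xi_i\sim\nu_b$, set

$$p_i=\frac{\lambda r}{K}(x+\xi_i)^2\quad(1\le i<T),\qquad S=4\sum_{i<T}p_i.$$

Lemma D.1(iii) and (9) give

$$\mathbb Ee^{3KS}\le\exp\{24\lambda K(1+CT/(Kr))\}\le e^{K/2}.$$

This also holds if different coordinates use different $b$.

*The gap.* Add $T-1$ labels of mass $\tau\in[0,2\lambda/T]$, and one label carrying the remaining mass. If $S\le1$, the last label has mass at least $1/2$, and

$$v=F_\tau:=1-\sum_{i<T}\min\{p_i,\tau\}.$$

Put $\tau_0=\lambda/T$ and $s=cx/K\le\tau_0$, with $c$ small. By Lemma D.1(ii), $|p_i-\tau_0|\ge s$ whenever $0<|\xi_i|\le x$. This event has $\nu_1$-probability at least $1-CT/(Kr)\ge3/4$. Under $\nu_0$, we have $p_i=\tau_0$ with probability at least $3/4$. The two expectations of

$$(s-|p_i-\tau_0|)_+=2\min\{p_i,\tau_0\}-\min\{p_i,\tau_0-s\}-\min\{p_i,\tau_0+s\}$$

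therefore differ by at least $s/2$. For some $\tau\in\{\tau_0,\tau_0\pm s\}$,

$$|\mathbb E_0F_\tau-\mathbb E_1F_\tau|\ge(T-1)s/8\ge c\sqrt{T/(Kr)}.\tag{10}$$

*Bounded statistics.* Let $Q=a+\mathbb E_p\Psi$, with $|\Psi|\le5n$, approximate $v$ within $h\le1$. View $Q$ as a polynomial in $p_1,\dots,p_{T-1}$. If $r=K$, moment matching gives $\mathbb E_0Q=\mathbb E_1Q$.

If $r<K$, change the law of one coordinate $p_i$ at a time. Let $S'$ be the value of $S$ at $p_i=0$. The modulus of $Q-a$ is at most $5n$ times the $K$-th power of the $\ell_1$ norm of the full label vector. For complex $|p_i|\le r/K$, this is at most $5n\max\{1,S'\}^Ke^{2r}$. Actual values satisfy $p_i\le r/(25K)$. By Cauchy's estimate, the Taylor terms of degree above $r$ in $p_i$ then contribute at most $5n\max\{1,S'\}^K2^{-r}$. The lower terms have matching expectations. Lemma D.2 gives $|\mathbb E_0Q-\mathbb E_1Q|\le20nT2^{-r}$.

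Combining this with (10) and Lemma D.2,

$$c\sqrt{T/(Kr)}\le2h+6e^{-K/2}+20n^22^{-r}\mathbf 1\{r<K\}.$$

By (9), the left side is at least $c/r\ge c/K$, and $K\ge\sqrt{C_1}$. For large $C_1,C_2$, the last two terms total at most half of the left side. Lemma B.2(b) finishes the proof. ∎

## E Proof of the Portfolio Lower Bound

In this appendix, constants may depend on an integer $t$, but not on $B$, $q$, $K$, or $n$.

### E.1 A hard query

A *query of arity $L$* consists of $V$ variables and a finite list $\mathcal E$ of $L$-tuples of distinct variables. Over the alphabet $[B]=\{0,\dots,B-1\}$, its input $R$ is a collection of tables $R_e:[B]^L\to\{0,1\}$, one for each $e\in\mathcal E$. Set $f_B(R)=1$ if some $u\in[B]^V$ has $R_e(u_e)=1$ for every $e$, and $f_B(R)=0$ otherwise.

**Lemma E.1.** *For each $t\ge0$, there is a query of arity $L=4t+8$ with the following property. As $B\to\infty$, every polynomial of degree below $B^{4t}$ in the table entries has uniform error at least $1/2-o(1)$ for $f_B$.*

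*Proof.* For $t=0$, use a single tuple. Suppose the claim holds for $t$. Put $D=B^{4t}$ and $r=B^4$.

*The new query.* Keep the variables $u$. For each $e\in\mathcal E$ and each copy index $k\in\{0,\dots,L\}$, add $L+3$ variables, written as a vector $j_{e,k}$. For each $1\le i\le L$, require

$$R'_{e,k,i}\big(j_{e,k},(u_e)_i\big)=1.$$

These requirements define a query $f'_B$ of arity $L+4$. Suppose a polynomial $Q$ of degree below $K'=Dr$ approximates it within $h\le1/2$.

*Tables from samples.* Let $\Sigma$ be the set of symbols $(e,k,s)$ with $s\in[B]^L$, so $|\Sigma|\le CDr^2$. Given a subprobability vector $p$ on $\Sigma$, assign its missing mass to a blank symbol. Make $B^{L+3}$ independent draws, indexed by $j\in[B]^{L+3}$. Set $R'_{e,k,i}(j,a)=1$ exactly when draw $j$ is a symbol $(e,k,s)$ with $s_i=a$.

Then $f'_B(R')=1$ exactly when, for some $u$, all the symbols $(e,k,u_e)$ were drawn. Each monomial of $Q$ depends on fewer than $K'$ draws. Hence $\widetilde Q(p)=\mathbb E\,Q(R')$ is a polynomial of degree below $K'$, and it is bounded by $2$ on subprobability vectors.

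*Probabilities from the old tables.* Use Lemma D.1 with $\beta=1/B$. Given $R$, independently set

$$p_{e,k,s}=\frac cD\,\xi_{e,k,s}^2,\qquad\xi_{e,k,s}\sim\nu_{R_e(s)}.$$

For small $c$, Lemma D.1(iii) shows that the total mass $S$ satisfies $\mathbb Ee^{3K'S}\le e^{K'/2}$. By Lemma D.2, the event $S>1$ contributes $o(1)$ to $\mathbb E(1+|\widetilde Q|)$.

If $R_e(s)=1$, all its $L+1$ copies have positive mass. If $R_e(s)=0$, this occurs with probability at most $(C/B)^{L+1}$. By a union bound, with probability $1-o(1)$ the entries whose copies are all positive are exactly the entries equal to one.

Every positive mass is at least $cB^{-L-2}$. On $S\le1$, all symbols of positive mass are therefore drawn, except with probability $|\Sigma|e^{-cB}=o(1)$. When these events hold, $f'_B(R')=f_B(R)$. Thus, uniformly in $R$,

$$\big|\mathbb E\,\widetilde Q(p)-f_B(R)\big|\le h+o(1).$$

A monomial of degree below $Dr$ has fewer than $D$ exponents exceeding $r$. By moment matching, its expectation depends on fewer than $D$ entries of $R$. So $\mathbb E\,\widetilde Q(p)$ has degree below $D$ in $R$, and the induction hypothesis gives $h\ge1/2-o(1)$. ∎

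Fix this query, with $L=4t+8$ and $D=B^{4t}$. Linear programming duality gives laws $\pi_0,\pi_1$ on tables that agree on all polynomials of degree below $D$ and satisfy $\mathbb E_{\pi_1}f_B-\mathbb E_{\pi_0}f_B=1-o(1)$.

We next make the query continuous. The Fejér kernel $\Phi(u)=\big(\sin(\pi Bu)/(B\sin\pi u)\big)^2$ is a trigonometric polynomial with period one and degree $B-1$. It satisfies $\Phi(0)=1$, $\sum_{s\in[B]}\Phi(u-s/B)=1$, and $\Phi(u)\ge4/\pi^2$ for $|u|\le1/(2B)$. Define

$$g_e(u_e)=\sum_{s\in[B]^L}R_e(s)\prod_{i=1}^L\Phi\big((u_e)_i-s_i/B\big)\in[0,1],\qquad Z(R)=\max_{u\in[0,1]^V}\sum_eg_e(u_e).$$

If $f_B(R)=1$, then $Z=|\mathcal E|$. Otherwise, rounding $u$ to the nearest grid point modulo one shows that $Z\le|\mathcal E|-(4/\pi^2)^L$. Hence there are constants $B_0$ and $\Gamma>0$ such that

$$\mathbb E_{\pi_1}Z-\mathbb E_{\pi_0}Z\ge\Gamma\qquad(B\ge B_0).\tag{11}$$

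### E.2 From tables to returns

Use the portfolio coordinates $u=(q-1)(z_1,\dots,z_{q-1})$. They range over $\{u\ge0:\sum_ju_j\le q-1\}$, which contains the unit cube. Success means $(y+T\mathbf 1)^\top z\ge0$, and every affine function $\ell(u)$ equals $(y+T\mathbf 1)^\top z$ for some $y$. We may therefore identify outcomes with affine functions. For a finite measure $\mu$ on them, define its *advantage*

$$A_\mu(u)=\int\big(\mathbf 1\{\ell(u)\ge0\}-\tfrac12\big)\,d\mu(\ell).$$

If $|\mu|$ denotes the total mass, then $v(\mu/|\mu|)=\frac12+\max_uA_\mu(u)/|\mu|$.

The next lemma adapts the ridge representation of Barron (1993). We need weights that are both nonnegative and polynomial in the represented function.

**Lemma E.2.** *Let $f$ be a real trigonometric polynomial of period one with $|f|\le1$. Suppose it has degree below $B$ in each of $L$ coordinates, degree at most one in each of at most three others, and no other arguments. There is a nonnegative measure $\mu_f$ on affine functions of these coordinates such that:*

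- *$A_{\mu_f}=f$ on the unit cube;*
- *its mass is exactly $M_0=CB^{L/2+1}$;*
- *it is a combination of fixed measures, with weights of degree at most two in the Fourier coefficients of $f$.*

*Proof.* Expand $f=\sum_\phi\hat f_\phi\phi$ in the real orthonormal Fourier basis. There are $N_0\le CB^L$ permitted basis functions, and $\sum_\phi\hat f_\phi^2\le1$. Each has the form $h(k\cdot u)$, where $|h|,|h'|\le C$ and $|k\cdot u|\le H:=(L+3)B$ on the cube. The identity

$$h(x)=\frac{h(-H)+h(H)}2+\frac12\int_{-H}^Hh'(s)\operatorname{sign}(x-s)\,ds$$

represents $\pm\phi$ as the advantage of a nonnegative measure $\mu_{\pm\phi}$ of mass at most $CB$. This measure uses the affine functions $\pm(k\cdot u-s)$ and the constants $\pm1$.

With $\lambda=N_0^{-1/2}$, take

$$\sum_\phi\left[\frac{(\lambda+\hat f_\phi)^2}{4\lambda}\,\mu_{\phi}+\frac{(\lambda-\hat f_\phi)^2}{4\lambda}\,\mu_{-\phi}\right].$$

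Its advantage is $f$, and its mass is at most $CB\sum_\phi(\lambda^2+\hat f_\phi^2)/(2\lambda)\le CB\sqrt{N_0}$. Pad the mass to $M_0$ with equal weights on the constants $+1$ and $-1$. These weights also have degree at most two. ∎

### E.3 Proof of Theorem 5.1

The upper bound is Proposition 3.1. For the lower bound, fix $t\ge5/(4\gamma)$. We couple $\Theta(q)$ copies of the query through sparse parity equations, a standard source of limited independence (Grigoriev, 2001).

*Parity equations.* Let $A=\lceil16|\mathcal E|^2/\Gamma^2\rceil$, $k=\lfloor(q-1)/(1+2AV)\rfloor$, and $M=Ak$. Choose $q_0$ so that $k\ge1$, which gives $k\ge cq$. We claim that there are a constant $c_0>0$ and sets $S_1,\dots,S_M\subseteq\{1,\dots,k\}$, each of size at most three, such that any at most $c_0k$ of the forms

$$\lambda_i(x)=\sum_{j\in S_i}x_j\pmod 2$$

are linearly independent.

To see this, draw three independent uniform indices for each $i$, and keep those drawn an odd number of times. A given collection of $s$ forms sums to zero only if its $3s$ draws can be paired into equal values. This has probability at most $(3s/k)^{3s/2}$. For small $c_0$,

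$$\sum_{1\le s\le c_0k}\binom Ms(3s/k)^{3s/2}\le\sum_{s\ge1}\big(3^{3/2}eA\sqrt{c_0}\big)^s<1,$$

which proves the claim.

*Two priors.* Under $\Pi_1$, draw $x$ uniformly from $\{0,1\}^k$ and set $b_i=\lambda_i(x)$. Under $\Pi_0$, draw $b$ uniformly from $\{0,1\}^M$. Any at most $c_0k$ coordinates of $b$ are uniform under both priors. Given $b$, draw independent inputs $R^{i,a}$ to the query, for $1\le i\le M$ and $a\in\{0,1\}$. Use $\pi_1$ if $a=b_i$ and $\pi_0$ otherwise.

*The outcome law.* Allocate $k$ portfolio coordinates $w_1,\dots,w_k$, and $V$ further coordinates $u^{i,a}$ for each $(i,a)$. This uses $k+2MV\le q-1$ coordinates. Define

$$f_{i,a,e}=\frac12\Big(1+(-1)^a\prod_{j\in S_i}\cos2\pi w_j\Big)\,g_e^{i,a}(u_e^{i,a}),$$

where $g^{i,a}_e$ is built from $R^{i,a}$. Let $\mu$ be the sum of the measures that Lemma E.2 assigns to these functions. For each function and each of its coordinates $\zeta$, also add mass $M_0$ at the affine function $1-\zeta$. The total mass $|\mu|\le CMM_0$ does not depend on the tables. The outcome law is $p=\mu/|\mu|$.

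Lowering a coordinate from above one to one gains $M_0$ for each function that uses it, and changes the advantage of that function's measure by at most $M_0$. The maximum advantage is therefore attained on the cube, where the added masses contribute a constant. After maximizing over each $u^{i,a}$, the objective is multilinear in the values $\cos2\pi w_j$, so these may be taken in $\{\pm1\}$. Consequently,

$$v(p)=\text{const}+\frac1{|\mu|}\max_{x\in\{0,1\}^k}\sum_{i=1}^MZ\big(R^{i,\lambda_i(x)}\big).\tag{12}$$

*The gap.* Under $\Pi_1$, the planted $x$ makes the expected maximum at least $M\,\mathbb E_{\pi_1}Z$. Under $\Pi_0$, the summands for each fixed $x$ are independent, lie in $[0,|\mathcal E|]$, and by (11) have mean at most $\mathbb E_{\pi_1}Z-\Gamma/2$. The sub-Gaussian maximal inequality over $2^k$ vectors bounds the expected maximum by

$$M(\mathbb E_{\pi_1}Z-\Gamma/2)+|\mathcal E|\sqrt{Mk}\le M(\mathbb E_{\pi_1}Z-\Gamma/4).$$

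Hence $\mathrm{gap}\ge c/M_0=cB^{-2t-5}$.

*Indistinguishability.* The probability of any event under $p^{\otimes K}$ is a polynomial of degree at most $2K$ in the table entries. A monomial has degree at least $D$ in at most $2K/D$ of the inputs $R^{i,a}$. Its expectation given $b$ therefore depends on at most $2K/D$ coordinates of $b$. If $2K/D\le c_0k$, the two priors give exactly the same law to $K$ outcomes.

Take $B=\max\{B_0,\lceil(2K/(c_0k))^{1/(4t)}\rceil\}$. Lemma B.1 gives, for every $n$,

$$W_{n,K}\ge cB^{-2t-5}\ge c\min\{1,q/K\}^{1/2+5/(4t)}\ge c\min\{1,q/K\}^{1/2+\gamma}.\qquad∎$$

### E.4 Proof of Corollary 5.2

Use one copy of the query, with the least $B\ge B_0$ such that $B^{4t}>2K$. The candidates are the $m=B^V$ grid points $s/B$. Draw $\ell$ from the normalized measure $\sum_e\mu_{g_e}$, and declare a candidate acceptable when $\ell$ is nonnegative there. Since $g_e(s_e/B)=R_e(s_e)$,

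$$v=\frac12+\frac{1}{|\mathcal E|M_0}\max_{s\in[B]^V}\sum_eR_e(s_e).$$

The maximum equals $|\mathcal E|$ when $f_B(R)=1$ and is at most $|\mathcal E|-1$ otherwise. For large $B_0$, the priors $\pi_0,\pi_1$ therefore have gap at least $c/M_0\ge cK^{-1/2-\gamma}$. They give the same law to $K$ outcomes because $2K<D$. Apply Lemma B.1. ∎
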